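# Average-Reward Policy Identification from One Trajectory with an Optimal Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns from one uninterrupted trajectory has to travel to every state it wants to observe. For many environments this restriction is known to cost at most logarithmic factors relative to a simulator. We show that it need not cost even those. Consider a communicating average-reward problem with $S$ states, $A$ actions, diameter $D$ and optimal bias span $B_*$. Without knowing $D$ or $B_*$, our learner returns a deterministic policy that, with probability $1-\delta$, is $\epsilon$-optimal from every state, after $O(SA(B_*+1)\epsilon^{-2}\log(2/\delta))+\widetilde O(SAD/\epsilon)$ interactions. Over models of bounded diameter, this matches the simulator lower bound up to an absolute constant once $\epsilon$ is below an inverse polylogarithm. In that range, one trajectory needs asymptotically fewer samples than any nonadaptive use of a simulator. We also prove that an extra factor $\log S$ can be unavoidable when $D$ exceeds $B_*/\epsilon$ by a logarithmic factor.

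**Keywords:** reinforcement learning, average reward, policy identification, minimax sample complexity

## 1 Introduction

A system that runs indefinitely is judged by its reward per step. A learner that must recommend a policy for such a system often has no simulator and no reset. Every observation then has two prices: the step that produces it, and the steps spent reaching the place where it can be made.

Tuynman, Degenne and Kaufmann (2024) asked whether such a learner can attain the simulator rate $SAD/\epsilon^2$. Wang (2026, Theorem 1) proved the bound
$$\widetilde O\Big(D\sum_i\min\{d_i,D\}+\frac{SA(B_*+1)}{\epsilon^2}+\frac{SAD}{\epsilon}\Big),\tag{1}$$
where $d_i$ is the number of successors of state–action pair $i$. This answers the question up to logarithms, for sparse kernels or when $\epsilon^2\min\{S,D\}\le1$. The known lower bound is of order $SAD\epsilon^{-2}\log(1/\delta)$. Even with a simulator, the best published upper bound we know has $\log(SA/\delta)$ in place of $\log(1/\delta)$, and that factor is necessary when sample sizes are fixed in advance (Zurek and Chen, 2026).

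We attain the lower bound up to an absolute constant from one trajectory, for arbitrary support and all accuracies below an inverse polylogarithm. Relative to (1), the support term disappears and the only logarithm in the leading term is $\log(2/\delta)$.

**Our approach.** Logarithms enter through collection, through estimation, and through the requirement that the output be good from every state.

For collection, we build a controller for increasing costs whose overhead is $\widetilde O(SAD)$ on every kernel. It gathers samples with a prescribed coverage and loses only a constant factor in the main term.

For estimation, we avoid asking that all pairs be accurate at once. The learner acts greedily on running estimates, so a pair that looks too good is visited and corrected. The resulting trajectory has nearly optimal average reward.

The main difficulty is to convert that trajectory into a stationary policy. Planning on the estimates would select whatever errors remain. We instead round the trajectory at random, in a way that nearly preserves its value in expectation. An entropy argument shows that repeated rounding yields a policy that mixes quickly on one set of states. One statistical test then validates this whole set, and a final repair steers all other states toward it.

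**Related work.** The problem formulation, inverse-count exploration and the flow-based measure of coverage come from Wang (2026), which builds on the collector of Tarbouriech et al. (2021). Tuynman et al. (2024) also begin by estimating the diameter, and Zurek and Chen (2025) stop without knowing the span. Chen, Lu and Zhang (2026) estimate dyadic increments of monotone value iterates with a simulator, limiting how fast the iterates move. Our controller uses the same decomposition online, with a counting argument in place of their speed limit.

In bandits, the logarithm of the number of arms is removed by median elimination (Even-Dar et al., 2006) and by MOSS (Audibert and Bubeck, 2009). Our greedy run is analyzed in the spirit of the latter. Splitting a randomized policy one state at a time is due to Feinberg and Rothblum (2012). Our way of sampling the split resembles cycle popping (Wilson, 1996), and the entropy argument is modeled on correlation rounding (Barak et al., 2011). We also use reference values (Sidford et al., 2018), leave-one-state-out decoupling (Agarwal et al., 2020), exponential utility (Howard and Matheson, 1972), and the martingale of Donsker and Varadhan (1975).

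Sections 2 and 3 give the model and results. Section 4 specifies the learner, Section 5 assembles the upper bound, and Section 6 treats the lower bound. The appendices contain the remaining proofs.

## 2 Setting

The model has $S\ge2$ states, $A$ actions and $K=SA$ *rows* $i=(s,a)$. Row $i$ has state $s(i)$, known reward $r_i\in[0,1]$ and unknown transition law $P_i$. The diameter $D=\max_{s,s'}\min_\pi\mathbb E_s^\pi\tau_{s'}$ is finite, where $\tau_{s'}$ is the hitting time of $s'$. The learner follows a single trajectory and plays row $i_t$ in state $s_t$.

Let $g^\pi(s)$ be the long-run average reward of $\pi$ from $s$. The optimal gain $g^*$ satisfies $g^*+h^*(s)=\max_a\{r_{sa}+P_{sa}h^*\}$. We take a solution $h^*$ of least span and put $B_*=\mathrm{sp}(h^*)\le D$. A learner *has budget $T_*$* if it returns a deterministic stationary $\widehat\pi$ with
$$\Pr\big(\text{it stops within }T_*\text{ steps and }\min_sg^{\widehat\pi}(s)\ge g^*-\epsilon\big)\ge1-\delta .$$

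The class $\mathcal M(H,\overline D)$ consists of models with at most $S$ states, at most $A$ actions, $B_*\le H$ and $D\le\overline D$. Its smallest common budget is $T^\star_{\rm cont}$. If the learner may instead query rows adaptively from a generative model, the smallest budget is $T^\star_{\rm gen}\le T^\star_{\rm cont}$.

The *drift* of $v\in\mathbb R^S$ is $\partial_iv=P_iv-v(s(i))$. A *flow* is a probability vector $x$ on rows with $\langle x,\partial v\rangle=0$ for all $v$. For $f\ge0$, write $\|f\|_\Omega$ for the maximum of $\langle x,f\rangle$ over flows. Operations on vectors are coordinatewise, $y_\pm=\max\{\pm y,0\}$, and $C$ denotes an absolute constant that may change between occurrences.

## 3 Main Results

### 3.1 Upper Bound

**Theorem 1.** *For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1, run at accuracy $\epsilon/64$, has budget*
$$C\,\frac{SA(B_*+1)}{\epsilon^2}\log\frac2\delta\;+\;\widetilde O\Big(SAD+SA\min\Big\{\frac D\epsilon,\frac{B_*+1}{\epsilon^2}\Big\}\Big).$$
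*Its only inputs are $S,A,r,\epsilon,\delta$. On the success event, it uses a number of arithmetic operations polynomial in $S,A,D,1/\epsilon$ and $\log(1/\delta)$.*

Here $\widetilde O$ hides a fixed power of $\log(2SAD/(\epsilon\delta))$. The power is large, and we have not tried to reduce it. The second summand never exceeds $\widetilde O(SAD/\epsilon)$, the last term of (1). Theorem 9 shows that the term containing the minimum cannot be deleted.

### 3.2 Matching Rates

**Corollary 2.** *Let $S\ge12$, $A\ge3$, $\epsilon\le1/32$, $\delta\le1/16$, and*
$$\overline D\ge H\ge\max\{32,\,8(\lceil\log_{A-1}\lfloor S/3\rfloor\rceil+1)\}.$$
*There is an absolute constant $C_1$ such that, whenever*
$$\epsilon\,\log^{C_1}\!\big(SA\overline D/(\epsilon\delta)\big)\le H/\overline D,\tag{2}$$
*both $T^\star_{\rm gen}$ and $T^\star_{\rm cont}$ are $\Theta\big(SAH\epsilon^{-2}\log(1/\delta)\big)$ on $\mathcal M(H,\overline D)$, with absolute constants.*

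*Proof.* Under these size conditions, Wang (2026, Theorem D.1) shows that models of diameter at most $H$ require
$$\frac{[\lfloor S/3\rfloor(A-1)-2]\,H}{8192\,\epsilon^2}\log\frac1\delta$$
adaptive generative queries. This order goes back to Wang, Wang and Yang (2022). Those models lie in $\mathcal M(H,\overline D)$. For the upper bound, (2) makes the second summand of Theorem 1 at most $CSAH/\epsilon^2$. ∎

For the diameter class $H=\overline D$, condition (2) only asks that $\epsilon$ be inverse polylogarithmic. Without (2), the same two bounds give $\widetilde\Theta(SA\overline D/\epsilon^2)$ for that class at every $\epsilon\le1/32$. This includes the dense, coarse-accuracy case left open by Wang (2026).

### 3.3 Comparison with Prior Bounds

| Method | Access | Leading term | Other terms |
|---|---|---|---|
| Tuynman et al. (2024) | trajectory | $\widetilde O(SAD^2/\epsilon^2)$ | $\widetilde O(S^2AD^3)$ |
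| Wang (2026) | trajectory | $\widetilde O(SA(B_*+1)/\epsilon^2)$ | $\widetilde O(D\sum_i\min\{d_i,D\}+SAD/\epsilon)$ |
| Zurek and Chen (2026) | generative, span known | $O(SA(B_*+1)\epsilon^{-2}\log(SA/\delta))$ | none |
| Theorem 1 | trajectory | $O(SA(B_*+1)\epsilon^{-2}\log(2/\delta))$ | at most $\widetilde O(SAD/\epsilon)$ |

The third row also covers weakly communicating models, which we do not treat. Zurek and Chen (2026) further prove that nonadaptive sampling needs $\Omega(SA\overline D\epsilon^{-2}\log(SA/\delta))$ queries on the diameter class. At fixed $\delta$ and under (2), our learner saves a factor of order $\log(SA)$ over all such methods, even though it pays for navigation.

## 4 Algorithm

From here through Appendix B, $\epsilon$ is the accuracy passed to the algorithm, and we prove that the output is $64\epsilon$-optimal. The learner keeps a guess $d$ of the diameter and uses two confidence levels:
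$$L=\Big\lceil C_0\log\frac{2Kd}{\epsilon\delta}\Big\rceil,\qquad \ell=\Big\lceil2\log\frac{100}\delta\Big\rceil .$$
The absolute constant $C_0$ is chosen last and large, so we may assume that $L\ge\ell$ and that $L$ exceeds any given constant. Only $\ell$ multiplies the leading term.

Given $m\ge1$ successors of row $i$ with empirical law $\widehat P_i$, and given $\lambda>0$, define the monotone predictor
$$F_i(v)=\frac1\lambda\log\widehat P_ie^{\lambda v}+\frac{14L}{\lambda m}.\tag{3}$$

> **Algorithm 1.**
> 1. Estimate the diameter and learn navigation policies (Section 4.2).
> 2. Starting at $H=\max\{1,\epsilon^2d\}$ and doubling, call Bracket$(\epsilon,H)$ while $H\le\epsilon d$. If a call succeeds, return its policy.
> 3. Put $\alpha=\min\{1,\epsilon\sqrt L\}$. Starting at $H=\max\{1,\alpha^2d\}$ and doubling, call Bracket$(\alpha,H)$ until it succeeds. Keep its $g_+$, $h$ and $W$.
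> 4. Perform the greedy run and generate $2\ell$ candidates (Section 4.3).
> 5. Validate and repair the candidates, and return the best certified policy (Section 4.4).

### 4.1 Exploration and Collection

**Controller.** The inputs are a range $V$, a tolerance $\theta\in(0,1]$, a step limit $N=2^J$, and real costs $c_t(i)$. The costs are known before acting and are nondecreasing in $t$. Step limits given below are rounded up to powers of two. Put $R=L^6/\theta$ and $u_0=0\in\mathbb R^S$.

Let $\mathcal I(t)$ be the partition of $[0,t)$ into maximal dyadic intervals. For $I=[t_1,t_2)$ and $\omega\in\{V/2,V/4,\dots,V/N\}$, define the *layer*
$$\Delta_I^\omega=\min\{(u_{t_2}-u_{t_1}-\omega)_+,\ \omega\}.$$
At time $t$, estimate $P_i\Delta_I^\omega$ by $(-F_i(-\Delta_I^\omega))_+$. This uses $\lambda=1/(R\omega)$ and the successors of row $i$ observed during $[t_2,t)$. If there are none, the estimate is zero. Let $\underline P_t(i)$ be the sum of these estimates over $I\in\mathcal I(t)$ and $\omega$, and set
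$$Q_t(i)=c_t(i)+\underline P_t(i),\qquad u_{t+1}(s)=\max\{u_t(s),\min_aQ_t(s,a)\}.$$
The controller *halts* if $\min u_{t+1}>0$. Otherwise it *aborts* if $\max u_{t+1}>V$. Otherwise it plays a minimizer of $Q_t(s_t,\cdot)$.

**Batch$(\kappa)$.** Put $\kappa'=\min\{L\kappa,1/(4d)\}$. A *sweep* has two parts, both with $\theta=1$.

1. Run the controller until state $1$ is reached. Use $V=2d$, limit $KdL^{20}$, cost $-V$ at state $1$, and cost $1$ elsewhere.
2. Start visit counts $n$ at zero. For $\rho=1/2,1/4,\dots$, down to the first value at most $\kappa'$, run a fresh controller until it halts. Use $V=2d\rho$, limit $K(d+1/\rho)L^{20}$, and costs $\rho-1/(n_i+1)$. The counts accumulate across these calls.

Perform $32L$ sweeps. Let $m_i$ be the $16L$-th smallest final count of row $i$, and set the quota $q_i=4Lm_i$. To *fill* the quotas, perform $32L$ more sweeps and keep the first $q_i$ new successors of each row. The batch fails if a controller aborts or reaches its limit, or if a quota is zero or unmet.

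### 4.2 Coarse Certificates

**Solver.** A *system* is a family of functions $\Phi_s(y,p)$, nondecreasing in $y\in\mathbb R$ and $p\in\mathbb R^A$, fixed before a batch is drawn. With $F$ computed from that batch, write $\Phi(u)(s)=\Phi_s(u(s),(F_{sa}(u))_a)$. Given $\lambda$, a mesh $\iota$ and a cap $W\le1/\lambda$, iterate
$$u\leftarrow\iota\lceil\Phi(u)_+/\iota\rceil$$
from $u=0$. The system is *solved* if the iteration reaches a fixed point without exceeding $W$.

**Navigation.** For $d=1,2,4,\dots$, take $\lambda=1/(64d)$, $\iota=1/2$ and $W=4d$, and draw Batch$(\lambda/(126L))$. For each target $o$, use the system with $\Phi_o=-1$ and $\Phi_s=1+\min_ap_a$ for $s\ne o$. Stop at the first $d$ for which the batch succeeds and all $S$ systems are solved. The minimizing actions define the navigation policies. Then replace $d$ by $4d$, update $L$, and keep both fixed.

**Bracket$(\alpha,H)$.** Take $\lambda=\alpha/(256H)$, $\iota=\alpha/8$ and $W=2H+\alpha d$, and draw Batch$(\alpha\lambda/(504L))$. For every $g\in\iota\mathbb Z\cap[-1,2]$, try the systems
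$$\Phi_s^+=\max_a\{r_{sa}-g+p_a\},\qquad\Phi_s^-=\min_a\{g-r_{sa}+p_a\}.$$
Let $g_+$ be the least $g$ for which $\Phi^+$ is solved, with solution $h$. Let $g_-$ be the greatest $g$ for which $\Phi^-$ is solved. Its minimizing actions form the bracket's policy. The call succeeds if both values exist and $g_+-g_-\le\alpha$.

### 4.3 Greedy Run and Candidates

Using the output of Step 3, define the unknown quantities
$$c_i=g_+-r_i-\partial_ih,\qquad c^*=g_+-g^*,\qquad\sigma_i^2=P_i\big(h-h(s(i))\big)^2 .$$
The average of $c$ under any policy equals $g_+$ minus its gain. A transition from row $i$ to $s'$ gives the unbiased *cost sample* $g_+-r_i-h(s')+h(s(i))$.

Put $\lambda=\epsilon/(8W)$ and $\kappa=\epsilon\lambda/(2\ell)$. Draw Batch$(\kappa)$, with quotas $q$ and empirical means $\widehat c,\widehat\sigma^2$. Define
$$w=\epsilon L+\widehat c+4\lambda\widehat\sigma^2+\frac{3L}{\lambda q},\qquad\psi=\frac\epsilon w,\qquad k=\frac w{B_0}.$$
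The remaining parameters are
$$\beta=L^{-2},\quad\eta=L^{-5},\quad J_0=L^{32},\quad B_0=dL^{42},\quad M=KL^{82},\quad T=\lceil K/\kappa+MB_0/\epsilon\rceil .$$

**Greedy run.** Append each new cost sample of row $i$ to its $q_i$ batch samples. Let $\widetilde c_t(i)$ be the maximum of zero and all running means so far that use at least $q_i$ samples. Run the controller with costs $\widetilde c_t-\gamma$, $V=22Ld$, $\theta=1/L$ and limit $T$, starting at level $\gamma=0$. Whenever it halts, raise $\gamma$ by $\epsilon$ and start a fresh controller. Stop after $T$ steps in total.

**Rollouts.** A rollout of a stationary, possibly randomized policy $\pi$ repeatedly chooses among $2A$ events. At state $s$, "play $a$" has weight $\pi(a|s)$, and "stop with label $(s,a)$" has weight $\pi(a|s)k_{sa}$. Let $\nu_s^\pi$ be the law of the label for a rollout started at $s$.

**Rounds.** A round starts from a trajectory with row counts $n$. Define $\bar\pi(a|s)\propto n_{sa}$, taking it uniform at unvisited states, and the distribution $\mu_i\propto n_ik_i$.

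1. Begin with $\bar\pi$. For each state $s$ in turn, navigate to $s$ and roll out the current policy. Fix the action at $s$ to the one named in the last event at $s$. Call the resulting deterministic policy $\pi$.
2. Draw a row from $\mu$. Its state is the *anchor* $o$.
3. Navigate to $o$. Record a new trajectory made of $M$ repetitions of a rollout of $\pi$ followed by navigation back to $o$.

A *trial* starts from the greedy trajectory and performs $j$ successive rounds, with $j$ uniform on $\{1,\dots,J_0\}$. It then rolls out the last $\pi$ once from the last $o$. If the label is $i$, it accepts the *candidate* $(\pi,o)$ with probability $\psi_i$. Trials continue until $2\ell$ candidates are accepted.

### 4.4 Stopping Rule

Fill the quotas $q$ again to obtain fresh cost means $\widehat c'$. For each candidate and each state $s$, let $\widehat\nu_s$ be the empirical label law of $8L/\eta^2$ rollouts of $\pi$ from $s$. For $\gamma\in\{0,\epsilon,\dots,L\epsilon\}$, define the *validated set*
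$$\mathcal G=\Big\{s:\ \|\widehat\nu_s-\widehat\nu_o\|_\infty\le4\eta,\quad\Big\langle\widehat\nu_s,\frac{\widehat c'-\gamma}w\Big\rangle+\langle\widehat\nu_o,\psi\rangle\le-2\beta\Big\}.$$
Put $\chi_s(y)=-\beta/2$ if $s\in\mathcal G$ and $y<1$, and $\chi_s(y)=1$ otherwise. The *repair system* is
$$\Phi_s(y,p)=\min\Big\{k_{s\pi(s)}\chi_s(y)+p_{\pi(s)},\ \ \max\big\{4,\ \min_a(k_{sa}+p_a)\big\}\Big\}.\tag{4}$$
Try all these systems with predictor parameter $\lambda_0=1/2400$, mesh $\iota=\beta\epsilon/(8B_0)$ and cap $7$, using a fresh Batch$(\lambda_0\iota/(63L))$.

Choose a solved system with the least $\gamma$. The output policy plays $\pi(s)$ where the first branch of (4) attains the minimum. Elsewhere it plays the minimizing action of the second branch.

## 5 Proof Overview

Call a quantity *moderate* if it is at most $(KdL/\epsilon)^C$. *With high probability* (w.h.p.) means outside an event whose conditional probability is at most a moderate multiple of $e^{-L}$. All step limits, ratios $W/\iota$ and numbers of calls are moderate. For large $C_0$ they are at most $e^{L/10}$, and all w.h.p. statements hold together, over all guesses $d$, with probability at least $1-\delta/2$. Each lemma is applied on histories where the conclusions for earlier steps hold.

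### 5.1 Collection and Coarse Planning

**Lemma 3 (Controller).** *W.h.p. the following hold.*

*(a) If the controller halts at time $t$, then $\langle x,c_t\rangle\ge0$ for every flow $x$.*

*(b) It does not abort while $2D\|(c_t)_+\|_\Omega\le V$.*

*(c) On every prefix of its steps, $\sum_tc_t(i_t)\le\theta\sum_tc_t(i_t)_-+CKVL^{18}/\theta^2$.*

**Lemma 4 (Batches).** *If $d\ge D$, then w.h.p. Batch$(\kappa)$ succeeds and $\|1/q\|_\Omega\le\kappa$. W.h.p. the batch, and any later filling of its quotas, completes in $CK/\kappa+\widetilde O(Kd)$ steps.*

**Lemma 5 (Navigation and brackets).** *W.h.p. Step 1 takes $\widetilde O(KD)$ steps, ends with $D\le d\le8D$, and yields expected navigation times at most $d$.*

*If $\alpha\le1$ and $H\ge\max\{1,\alpha^2d\}$, then w.h.p. Bracket$(\alpha,H)$ takes $CKHL/\alpha^2+\widetilde O(KD)$ steps and succeeds whenever $H\ge B_*$. On success, its policy is $\alpha$-optimal from every state, $r+\partial h\le g_+$, and $0\le g_+-g^*\le\alpha$.*

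### 5.2 From a Trajectory to a Policy

The quantity $\phi=\lambda\sigma^2+\ell/(\lambda q)$ measures estimation error at confidence level $\ell$. Individual rows may exceed it. The next lemma bounds their combined effect along the greedy run.

**Lemma 6 (Greedy run).** *We have $\|\phi\|_\Omega\le\epsilon$. W.h.p.,*
$$\epsilon L+c+\lambda\sigma^2+\frac L{\lambda q}\ \le\ w\ \le\ \epsilon L+c+9L\phi,\qquad\|w\|_\Omega\le11L.\tag{5}$$
*Outside a further event of probability $2e^{-\ell}$, the run completes with*
$$\sum_{t<T}c(i_t)\le(c^*+14\epsilon)T,\qquad\sum_{t<T}w(i_t)\le29L\epsilon T.\tag{6}$$

For $0\le\gamma\le\epsilon L$, put $f^\gamma=(c-\gamma)/w$. By (5), $|f^\gamma|\le1$ and $0<\psi\le1$. For a candidate, abbreviate $\nu_s=\nu_s^\pi$ and $\Psi=\langle\nu_o,\psi\rangle$. Call the candidate *good* if both conditions below hold.

- **(G1)** $\Psi\ge4\beta$ and $\langle\nu_o,f^{c^*}\rangle\le60\Psi$.
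- **(G2)** There is a set of states $\mathcal T\ni o$ such that every $s\in\mathcal T$ satisfies $\|\nu_s-\nu_o\|_1\le2\eta$ and $\nu_s\{i:s(i)\notin\mathcal T\}\le2\eta$.

The first condition says that rollouts from the anchor have nearly optimal cost per step. The second says that rollouts from $\mathcal T$ look alike and usually end in $\mathcal T$.

**Lemma 7 (Candidates).** *W.h.p. the trials take $\widetilde O(KD/\epsilon)$ steps. Outside a further event of probability $e^{-\ell}$, some accepted candidate is good.*

**Lemma 8 (Stopping).** *W.h.p. Step 5 takes $CK/\kappa+\widetilde O(KD/\epsilon)$ steps. Outside a further event of probability $4\ell e^{-\ell}$:*

*(a) every solved repair system gives a policy with gain at least $g_+-\gamma$ from every state;*

*(b) the system of a good candidate is solved for every tested $\gamma\ge c^*+63\epsilon$.*

### 5.3 Interaction Bound

*Proof of Theorem 1.* The total failure probability is at most $\delta/2+(3+4\ell)e^{-\ell}\le\delta$. We work on the complement.

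Every $H$ in Step 2 is at most $\epsilon d$ and at most $\max\{1,\epsilon^2d,2B_*\}$. By Lemma 5, Steps 1 and 2 fit within the second summand of the theorem, and a policy returned there is $\epsilon$-optimal. If Step 2 does not return, then $\epsilon d<1$ or $B_*>\epsilon d/2$. In both cases $D/\epsilon\le2(B_*+1)/\epsilon^2$, so any further cost $\widetilde O(KD/\epsilon)$ also fits within that summand.

Step 3 ends with $H\le\max\{1,\alpha^2d,2B_*\}$. Its cost is at most
$$CKL(B_*+1)/\alpha^2+\widetilde O(KD)\le CK(B_*+1)/\epsilon^2+\widetilde O(KD),$$
where we use $B_*\le D$ when $\alpha=1$. It gives $c\ge0$, $0\le c^*\le\epsilon\sqrt L$, and $W\le C(B_*+1+\epsilon\sqrt L\,D)$.

Steps 4 and 5 cost $CK/\kappa+\widetilde O(KD/\epsilon)$, and
$$\frac K\kappa=\frac{16KW\ell}{\epsilon^2}\le C\frac{K(B_*+1)\ell}{\epsilon^2}+\widetilde O\Big(\frac{KD}\epsilon\Big).$$
Some tested $\gamma$ lies in $[c^*+63\epsilon,c^*+64\epsilon]$. By Lemmas 7 and 8, the output has gain at least $g_+-c^*-64\epsilon=g^*-64\epsilon$ from every state.

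For computation, we count exponentials, logarithms and random draws as single operations. A controller step costs $\mathrm{poly}(K,L)$ operations using successor histograms. The solver's iterates increase, so it needs at most $SW/\iota+1$ iterations. The total work is therefore polynomial. ∎

## 6 Lower Bound

Corollary 2 requires $\overline D$ to lie below $H/\epsilon$ by logarithmic factors. Slightly above this threshold, its conclusion is false.

**Theorem 9.** *There is an absolute $c_0>0$ with the following property. If $S\ge192$, $A\ge3$, $\epsilon\le1/32$, $\delta\le1/2$, $H\ge\log_2S$ and $\overline D\ge2H\log S/\epsilon$, then on $\mathcal M(H,\overline D)$,*
$$T^\star_{\rm cont}\ge T^\star_{\rm gen}\ge c_0\,\frac{SH\log S}{\epsilon^2}.$$

Take $A=3$, fixed $\delta$, large $S$ and $\overline D=2H\log S/\epsilon$, and let $\epsilon\to0$. The theorem then rules out any bound of the form $CSA(B_*+1)\epsilon^{-2}\log(2/\delta)+\widetilde O(SAD)$.

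The construction has many two-action gadgets. The better action in each gadget occasionally moves the process to a random gadget, and deliberate travel is too slow to undo these moves. A good policy must therefore commit to an action in at least half of the gadgets. The worse action never leaves its gadget, so one wrong commitment violates the all-state guarantee. Appendix C gives the proof.

## 7 Discussion and Conclusion

Under (2), a continuing trajectory and an adaptive simulator have the same worst-case complexity up to a constant. For bounded $A$ and fixed $\delta$, Theorem 9 shows that (2) locates the limit of the rate $SAH\epsilon^{-2}\log(1/\delta)$ up to logarithms.

Two questions remain. At constant accuracy, we determine the complexity of the diameter class only up to logarithms. Above the threshold $\overline D\approx H/\epsilon$, the exact logarithmic factor for one trajectory is not determined here. The algorithm is also far from practical, and unlike Wang (2026) we count arithmetic operations rather than bit operations.

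## References

- A. Agarwal, S. Kakade and L. F. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- B. Barak, P. Raghavendra and D. Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Z. Chen, C. Lu and Z. Zhang (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- M. Donsker and S. R. S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.
- E. Even-Dar, S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- E. Feinberg and U. Rothblum (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.* 37.
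- R. Howard and J. Matheson (1972). Risk-sensitive Markov decision processes. *Management Science* 18.
- M. Puterman (1994). *Markov Decision Processes*. Wiley.
- A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric (2021). A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*.
- A. Tuynman, R. Degenne and E. Kaufmann (2024). Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS*.
- J. Wang, M. Wang and L. F. Yang (2022). Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603.
- T. Wang (2026). Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
- D. B. Wilson (1996). Generating random spanning trees more quickly than the cover time. *STOC*.
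- M. Zurek and Y. Chen (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *COLT*.
- M. Zurek and Y. Chen (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A. Additional Preliminaries

After any stopping time, the future successors of the rows can be realized as independent i.i.d. streams. Statements about the next $m$ successors refer to these streams. We never condition on a collection being completed.

Write $\mathcal Q_i(v)=P_i(v-v(s(i)))^2\ge\mathrm{Var}_i(v)$.

**Lemma A.1.** *(a) If $\partial v\le\kappa$ on all rows, then $\mathrm{sp}(v)\le\kappa D$.*

*(b) For $f\ge0$ there is $v\in[0,D\|f\|_\Omega]^S$ with $f+\partial v\le\|f\|_\Omega$. Hence $f\le2D\|f\|_\Omega$, and $\mathbb E\sum_{t<\tau}f(i_t)\le\|f\|_\Omega(\mathbb E\tau+D)$ for every integrable stopping time $\tau$.*

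*(c) For $v\in[0,V]^S$, we have $\partial[v(2V-v)]\le2V(\partial v)_+-\mathcal Q(v)$.*

*Proof.* For (a), apply optional stopping along a fastest route between two states. For (b), the optimal gain for reward $f$ is $\|f\|_\Omega$ (Puterman, 1994, Chapters 8–9). Take a solution of the corresponding Bellman equation and apply (a). For (c), the left side at row $i$ equals $2(V-v(s(i)))\partial_iv-\mathcal Q_i(v)$. ∎

**Lemma A.2.** *Let $v_t\in[0,V]^S$ and $f_t,f'_t\ge0$ be determined before transition $t$. Suppose that $f_t+\partial_{i_t}v_t\le f'_t$ and $\sum_t\|v_{t+1}-v_t\|_\infty\le m$. For $\theta\in(0,1]$, w.h.p. every prefix satisfies*
$$\sum_tf_t\le(1+\theta)\Big(\sum_tf'_t+m+2VL/\theta\Big).$$

*Proof.* Put $y_t=V/\theta+v_t$. The ratio $y_t(s_{t+1})/y_t(s_t)$ has conditional mean
$$1+\frac{\partial_{i_t}v_t}{y_t(s_t)}\le\exp\Big(\frac{\theta f'_t}V-\frac{\theta f_t}{(1+\theta)V}\Big).$$
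By Ville's inequality, with probability $1-e^{-L}$ the product of the ratios never exceeds $e^L$ times the product of these bounds. Telescoping shows that the product of the ratios is at least $\exp(-\theta(V+m)/V)$. Take logarithms. ∎

Combining the two lemmas, for fixed $f\ge0$, w.h.p.
$$\sum_{t<n}f(i_t)\le2\|f\|_\Omega(n+2DL)\quad\text{for all }n.\tag{A.1}$$
Since $a+j\ge\sqrt{a(j+1)}$ for $a\ge1$ and $j\ge0$, we also have
$$\sum_{j=0}^{n-1}\frac1{a+j}\le2\sqrt{n/a}.\tag{A.2}$$

**Lemma A.3.** *If $v$ is independent of the $m$ samples in (3) and $\lambda\,\mathrm{sp}(v)\le1$, then w.h.p.*
$$0\le F_i(v)-P_iv\le2\lambda\mathrm{Var}_i(v)+\frac{21L}{\lambda m}.$$

*Proof.* Let $X=\lambda(v-P_iv)\in[-1,1]$, $\varsigma=P_iX^2$ and $Y=e^X-1$. Then $\varsigma/3\le P_iY\le\varsigma$ and $P_iY^2\le3\varsigma$. Bernstein's inequality gives
$$|\widehat P_iY-P_iY|\le\sqrt{6\varsigma L/m}+2L/m\le\varsigma/3+7L/m .$$
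Thus $-7L/m\le\widehat P_iY\le2\varsigma+7L/m$. Now use $\min\{0,2y\}\le\log(1+y)\le y$, valid for $y\ge e^{-1}-1$. ∎

**Lemma A.4 (Solver).** *W.h.p. the following hold.*

*(a) A solution $u$ satisfies $\Phi(u)\le u$, and $P_iu\le F_i(u)$ for all $i$.*

*(b) Suppose $\|1/q\|_\Omega\le\kappa\le1/(800LD)$. Let $v\in[0,V]^S$ be fixed before the batch, with $\lambda V\le1/32$. Then there is $\widetilde v$ with $0\le\widetilde v-v\le16\lambda V^2+42L\kappa D/\lambda$ such that, for all $i$,*
$$F_i(\widetilde v)-\widetilde v(s(i))\le\partial_iv+32\lambda V(\partial_iv)_++63L\kappa/\lambda .$$

*(c) If some $\widetilde v\in[0,W]^S$ satisfies $\Phi(\widetilde v)\le\widetilde v-\iota$, then the system is solved.*

*Proof.* The iteration map $\mathcal U$ is monotone, so its iterates stay below every nonnegative $u'$ with $\mathcal U(u')\le u'$. This proves (c).

For (a), fix $s$ and a grid value $y\le W$. Replace coordinate $s$ of $\mathcal U$ by the constant $y$. Let $u^{s,y}$ be the least fixed point of the modified map, when one exists in $[0,W]^S$. It is independent of the samples from $s$, so Lemma A.3 applies to all these vectors at the rows of $s$.

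Now take $y=u(s)$. The solution $u$ is a fixed point of the modified map, so $u^{s,y}\le u$. Then $\mathcal U(u^{s,y})(s)\le\mathcal U(u)(s)=y$, which gives $\mathcal U(u^{s,y})\le u^{s,y}$. Hence $u=u^{s,y}$, proving (a).

For (b), put $Z=\kappa D$. By Lemma A.1(b), choose $z\in[0,Z]^S$ with $1/q+\partial z\le\kappa$. Set
$$\widetilde v=v+16\lambda\,v(2V-v)+\frac{21L}\lambda\Big(z+\frac{z(2Z-z)}Z\Big).$$
This vector has the stated range, satisfies $\lambda\widetilde v\le1$, and is independent of the samples given $q$. Lemma A.1(c) gives
$$\partial\widetilde v\le\partial v+32\lambda V(\partial v)_+-16\lambda\mathcal Q(v)+\frac{21L}\lambda\Big(3\kappa-\frac1q-\frac{\mathcal Q(z)}Z\Big).$$
The formula for $\widetilde v$ is $2$-Lipschitz in $v$ and $(63L/\lambda)$-Lipschitz in $z$. Since $LZ\le1/800$,
$$2\lambda\mathrm{Var}(\widetilde v)\le16\lambda\mathcal Q(v)+\frac{4(63L)^2}\lambda\mathcal Q(z)\le16\lambda\mathcal Q(v)+\frac{21L}{\lambda Z}\mathcal Q(z).$$
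Add the two displays and apply Lemma A.3. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Controller (Lemma 3)

Put $b=V/N$, $e_t=P_{i_t}u_t-\underline P_t(i_t)$ and $\mathcal C_\pm=\sum_tc_t(i_t)_\pm$. Sums run over a prefix of executed steps, and $J\le L$.

Each layer $\Delta=\Delta_I^\omega$ is determined before its samples are drawn. By Lemma A.3, w.h.p. every estimate based on $m\ge0$ samples falls short of $P_i\Delta$ by a nonnegative amount that is at most
$$\min\Big\{P_i\Delta,\ \frac{2\mathrm{Var}_i(\Delta)}{R\omega}+\frac{42R\omega L}{m+1}\Big\}.\tag{B.1}$$
The layers of $I=[t_1,t_2)$ sum to $(u_{t_2}-u_{t_1}-b)_+$. Thus $\underline P_t(i)\le P_iu_t$.

**Parts (a) and (b).** If $u_{t+1}(s)>0$, this value equals $\min_aQ_{t'}(s,a)$ for some $t'\le t$. Costs and iterates are nondecreasing, so $c_t+\partial u_{t+1}\ge0$ on every row of $s$. Averaging over a flow proves (a).

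If $u_{t+1}(s)=0$, the drift on the rows of $s$ is nonnegative. In both cases,
$$-\partial u_{t'}\le(c_t)_+\qquad(t'\le t+1).\tag{B.2}$$
Let $v$ be given by Lemma A.1(b) for $f=(c_t)_+$. Both $v$ and $v-u_{t+1}$ have drift at most $\|f\|_\Omega$. So $\mathrm{sp}(u_{t+1})\le2D\|f\|_\Omega$. If the controller has not halted, then $\min u_{t+1}=0$, which proves (b).

**A variance bound.** Let $\tau_j(t)=2^j\lfloor t/2^j\rfloor$, and define
$$\Gamma_t=\sum_{0\le j<j'\le J}\mathrm{Var}_{i_t}\sqrt{b+u_{\tau_j(t)}-u_{\tau_{j'}(t)}}.$$
For fixed $j$, the sequence $v_t=u_{\tau_j(t)}$ is monotone, so its total movement is at most $SV$. Apply Lemma A.2 to $V-v_t$, with $f_t=(\partial_{i_t}v_t)_+$, $f'_t=(\partial_{i_t}v_t)_-$ and tolerance $1$. Together with (B.2), this gives
$$\sum_t|\partial_{i_t}v_t|\le3\mathcal C_++C(S+L)V.$$

Let $\Upsilon(x)=x\log(2eV/x)$. On $[b,2V]$ we have $0\le\Upsilon\le2V$ and $0\le\Upsilon'\le\log(2N)$. Moreover,
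$$\Upsilon(y)-\Upsilon(x)-\Upsilon'(x)(y-x)=-\Big(y\log\frac yx-y+x\Big)\le-(\sqrt y-\sqrt x)^2 .$$
For $X_t=b+u_{\tau_j(t)}-u_{\tau_{j'}(t)}$, it follows that
$$\mathrm{Var}_{i_t}\sqrt{X_t}+\partial_{i_t}\Upsilon(X_t)\le\log(2N)\,|\partial_{i_t}X_t|.$$
The total movement of $\Upsilon(X_t)$ is at most $2SV\log(2N)$. Applying Lemma A.2 to each pair $(j,j')$ gives
$$\sum_t\Gamma_t\le CJ^3\big(\mathcal C_++(S+L)V\big).\tag{B.3}$$

Every $I\in\mathcal I(t)$ has the form $[t_1,t_2)=[\tau_{j+1}(t),\tau_j(t))$. Its layer $\Delta_I^\omega$ is a $2\sqrt{3\omega}$-Lipschitz function of $\sqrt{b+u_{t_2}-u_{t_1}}$. Hence $\mathrm{Var}_{i_t}(\Delta_I^\omega)\le12\omega\Gamma_t$.

**Few layers need estimating.** Fix a row $i$, a height $\omega$ and an interval length. Call an interval $I$ of that length *charged* if, at some executed time $t$ with $i_t=i$ and $I\in\mathcal I(t)$,
$$P_i\Delta_I^\omega>(\Gamma_t+b)/R.$$
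We claim that at most $CRJ^2V/\omega$ intervals are charged.

Divide time into at most $5V/\omega$ periods according to the nondecreasing value $\lfloor4P_iu_t/\omega\rfloor$. At most $5V/\omega$ intervals of the given length have endpoints in different periods. Every other interval lies in one of the at most $2J$ maximal dyadic intervals whose two endpoints belong to its period. Fix such a maximal interval $E$, with left endpoint $t_0$, and put
$$Y(t')=P_i(u_{t'}-u_{t_0}-\omega)_+ .$$

Let $I=[t_1,t_2)\subseteq E$ be charged at time $t$. Either $I=E$, or $E$ contains the dyadic parent of $I$ and hence contains $t$. In both cases $t_2=\tau_j(t)$ and $t_0=\tau_{j'}(t)$ for some $j<j'$.

The vector $X=u_{t_2}-u_{t_0}$ has $P_iX\le\omega/4$. Wherever $X\ge\omega$, using $b\le\omega$,
$$\sqrt{b+X}-P_i\sqrt{b+X}\ \ge\ \sqrt{b+X}-\sqrt{b+\omega/4}\ \ge\ \frac{3X/4}{2\sqrt{2X}}.$$
Squaring and averaging gives $Y(t_2)\le15\Gamma_t$. The function $x\mapsto(x-\omega)_+$ is superadditive on $[0,\infty)$, so
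$$Y(t_2)-Y(t_1)\ge P_i\Delta_I^\omega>\frac{Y(t_1)+b}{15R}.$$
Each charged interval therefore multiplies $Y+b$ by at least $1+1/(15R)$. This quantity is nondecreasing and lies in $[b,2Nb]$. So $E$ contains at most $CRJ$ charged intervals, which proves the claim.

**Part (c).** Use the first bound in (B.1) for uncharged intervals and the second for charged ones. For a charged interval, successive visits to its row have $m=0,1,2,\dots$. The last term of (B.1) therefore sums to at most $CR\omega LJ$ over those visits. Sum over rows, lengths and heights, and then use (B.3) and $R=L^6/\theta$:
$$\sum_te_t\le\frac{24J^2}R\sum_t\Gamma_t+2J^2V+CKR^2J^5LV\le\frac\theta4\,\mathcal C_++\frac{CKVL^{18}}{\theta^2}.$$

The update and the greedy action give
$$c_t(i_t)_++\partial_{i_t}u_t\le c_t(i_t)_-+(e_t)_++(u_{t+1}-u_t)(s_t).$$
The last terms sum to at most $SV$. Lemma A.2 with tolerance $\theta/4$ yields
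$$(1-\theta/2)\,\mathcal C_+\le\mathcal C_-+CKVL^{18}/\theta^2 .$$
Since $(1-\theta/2)^{-1}\le1+\theta$, part (c) follows. ∎

### B.2 Batches (Lemma 4)

By Lemma 3(b), no call aborts. In the first part of a sweep, $u_t(1)$ stays zero, so the controller does not halt. Every step before reaching state $1$ costs one. By Lemma 3(c), there are at most $CKdL^{18}$ such steps.

Consider the call with parameter $\rho$. Let $a=n+1$ at its start, and assume inductively that $\|1/a\|_\Omega\le2\rho$. This holds for $\rho=1/2$. Suppose a prefix of length $t$ visits row $i$ exactly $N_i$ times. Lemma 3(c), (A.2), Cauchy–Schwarz and (A.1) give
$$\rho t\le4\sum_i\sqrt{N_i/a_i}+CKd\rho L^{18}\le8\sqrt{K\rho(t+2DL)}+CKd\rho L^{18}.$$
Hence $t\le CK/\rho+CKdL^{18}$, and the call halts before its limit. Lemma 3(a) then gives $\|1/(n+1)\|_\Omega\le\rho$, completing the induction.

A sweep thus costs $CK/\kappa'+\widetilde O(Kd)$. At its end, $1/(n+1)\le2D\kappa'\le1/2$ by Lemma A.1(b). So $n\ge1$ and $\|1/n\|_\Omega\le2\kappa'$. At least half of the sweeps have $n_i\le m_i$, so $1/m_i$ is at most twice the average of $1/n_i$ over the sweeps. Therefore $\|1/q\|_\Omega\le\kappa'/L\le\kappa$.

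The count vectors of the sweeps are i.i.d., because counting starts at state $1$ with cleared memory. Let $y_i$ be the largest integer with $\Pr(n_i\ge y_i)\ge1/4$. By Hoeffding's inequality, w.h.p. $m_i\le y_i$, and at least $4L$ of the $32L$ filling sweeps have $n_i\ge y_i$. All quotas are therefore met. The total cost is
$$64L\big(CK/\kappa'+\widetilde O(Kd)\big)\le CK/\kappa+\widetilde O(Kd).\qquad∎$$

### B.3 Navigation and brackets (Lemma 5)

By Lemma A.4(a), a solved navigation system has $\partial u\le-1$ along its policy away from the target. Its expected hitting time is at most the cap $4d$, whether or not $d\ge D$.

Suppose $d\ge D$. Apply Lemma A.4(b) with $v$ equal to twice the optimal hitting time and $V=2d$. It gives $\widetilde v\le4d$, and $1+F_i(\widetilde v)\le\widetilde v(s(i))-1/2$ on optimal rows. By Lemma A.4(c), every system is solved. The search therefore ends at a guess below $2D$. The step limits bound the cost of each guess by $\widetilde O(Kd)$.

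For a bracket, Lemma A.4(a) gives $r+\partial h\le g_+$ on all rows, so $g^*\le g_+$. For the lower solution $u$, it gives $g_--r+\partial u\le0$ along the bracket's policy. That policy has gain at least $g_-$ from every state. These two facts prove the claims made on success.

If $H\ge B_*$, apply Lemma A.4(b) with $V=H$ to $h^*-\min h^*$ and to $\max h^*-h^*$. The first has drift at most $g^*-r\le1$ on all rows. The second has drift $r-g^*\le1$ on Bellman-optimal rows. In both cases $\widetilde v\le W$, and the error terms on those rows total at most $\alpha/4$. Thus $\Phi^+$ is solved for $g\ge g^*+3\alpha/8$, and $\Phi^-$ is solved for $g\le g^*-3\alpha/8$. The grid has spacing $\alpha/8$, so the call succeeds. Lemma 4 gives its cost. ∎

### B.4 Greedy run (Lemma 6)

Since $\partial h\le g_+\le2$, averaging Lemma A.1(c) over a flow gives $\|\sigma^2\|_\Omega\le4W$. Hence $\|\phi\|_\Omega\le4\lambda W+\ell\kappa/\lambda=\epsilon$. Also $\|c\|_\Omega\le2$.

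A cost sample $Y$ of row $i$ satisfies $|Y-c_i|\le W$. Therefore
$$\log\mathbb Ee^{x(Y-c_i)}\le x^2\sigma_i^2\qquad(|x|\le\lambda).\tag{B.4}$$
Given $q$, the batch samples of row $i$ followed by its greedy-run stream form an i.i.d. sequence $Y_1,Y_2,\dots$. Define
$$Z_i^\pm=\sup_{n\ge0}\Big\{\pm\lambda\sum_{j\le n}(Y_j-c_i)-n\lambda^2\sigma_i^2\Big\}.$$
Ville's inequality gives $\Pr(Z_i^\pm\ge x)\le e^{-x}$. Every running mean satisfies
$$\pm(\bar Y_n-c_i)\le\lambda\sigma_i^2+Z_i^\pm/(\lambda n).\tag{B.5}$$

W.h.p. all $Z_i^\pm\le L$. By Bernstein's inequality, w.h.p. each of $\sigma_i^2$ and $\widehat\sigma_i^2$ is at most twice the other plus $2W^2L/q_i$. Since $\lambda W\le1/8$, these bounds give (5). They also give $\widetilde c_t\le w$, so no controller aborts.

We use two events at level $\ell$. Let $x^*$ be an optimal flow, so that $\langle x^*,c\rangle=c^*$. The weights $x_i^*/(\kappa q_i)$ sum to at most one, and $\mathbb Ee^{Z_i^+/2}\le2$. Also $\mathbb E(Z_i^-)^{2\ell}\le(2\ell)^{2\ell}$. By convexity and Markov's inequality, each of
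$$\sum_i\frac{x_i^*Z_i^+}{q_i}\le4\ell\kappa,\qquad\sum_i(Z_i^-)^2\le4eK\ell^2\tag{B.6}$$
fails with probability at most $e^{-\ell}$.

The first bound and (B.5) give $\langle x^*,\widetilde c_t\rangle\le c^*+3\epsilon$ at all times. By Lemma 3(a), every level used satisfies $\gamma\le c^*+4\epsilon\le\epsilon L$. There are at most $L+1$ calls, and the negative parts of their costs are at most $\epsilon L$. Lemma 3(c) gives
$$\sum_{t<T}\widetilde c_t(i_t)\le(c^*+5\epsilon)T+CKdL^{22}.$$

Let $N_i$ count the visits to row $i$ in the run. By (B.5), (A.2) and the inequality $2Z\sqrt{N_i/q_i}\le Z^2/\ell+\ell N_i/q_i$,
$$\sum_{t<T}(c-\widetilde c_t)(i_t)\le\sum_{t<T}\phi(i_t)+\frac1{\lambda\ell}\sum_i(Z_i^-)^2\le2\epsilon(T+2DL)+6\epsilon T.$$
The last step uses (A.1), (B.6) and $T\ge2K\ell/(\epsilon\lambda)$. The additive terms in these two displays total at most $\epsilon T$, because $\epsilon T\ge KdL^{124}$. This proves the first part of (6). The second follows from (5) and $\sum_t\phi(i_t)\le3\epsilon T$. ∎

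### B.5 Candidates (Lemma 7)

**Rollout identities.** By (5) and Lemma A.1(b), $\epsilon/B_0\le k\le1$. The same lemma shows that the expected sum of $k$ along a navigation is at most $22Ld/B_0=22L^{-41}$.

At each visit, stopping with label $i$ is $k_i$ times as likely as playing $i$. For a rollout with $\tau$ plays, this gives
$$\langle\nu_s^\pi,f/w\rangle=\frac1{B_0}\mathbb E\sum_{t<\tau}f(i_t).\tag{B.7}$$
Conditioning on the first event shows that $U(s)=\langle\nu_s^\pi,f\rangle$ satisfies
$$\sum_a\pi(a|s)\big[\partial_{sa}U+k_{sa}(f_{sa}-U(s))\big]=0.\tag{B.8}$$

**Rounding is unbiased.** Consider fixing the action at $s$ for a current policy $\pi'$. Let $\rho_a$ be the measure on rows formed by adding two parts:

- mass $k_{sa}$ at $(s,a)$;
- the label law of a rollout started from $P_{sa}$, restricted to paths that never visit $s$.

This measure does not depend on $\pi'(\cdot|s)$. Writing $|\rho_a|$ for its mass and decomposing at the last visit to $s$,
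$$\nu_s^{\pi'}=\frac{\sum_a\pi'(a|s)\rho_a}{\sum_a\pi'(a|s)|\rho_a|}.$$
The last event at $s$ names $a$ with probability proportional to $\pi'(a|s)|\rho_a|$. Once $a$ is fixed, the label law from $s$ becomes $\rho_a/|\rho_a|$. Its expectation is therefore unchanged. The same holds from every other state, by splitting at the first visit to $s$. Applying this to each state in turn gives $\mathbb E\,\nu_s^\pi=\nu_s^{\bar\pi}$ for all $s$.

For the analysis, continue a trial through all $J_0$ rounds. Round $j$ starts from $\mu_{j-1}$, draws $(\pi_j,o_j)$, and produces $\mu_j$. Put $\nu^{(j)}=\nu_{o_j}^{\pi_j}$. Its conditional mean at the start of the round is
$$\bar\nu^{(j)}=\sum_i\mu_{j-1}(i)\,\nu^{\bar\pi}_{s(i)}.$$
With $\zeta=L^{-40}$, we claim that
$$\mathbb E\|\mu_j-\nu^{(j)}\|_1\le\zeta,\qquad\mathbb E\|\bar\nu^{(j)}-\mu_{j-1}\|_1\le\zeta.\tag{B.9}$$

**The new trajectory follows its rollouts.** Condition on $(\pi_j,o_j)$, and let $N_i$ count plays of $i$ in one rollout. By (B.7), $\mathbb E\,k_iN_i=\nu^{(j)}(i)$. From any state, the expected number of further plays of $i$ is at most $1/k_i$. Hence $\mathbb E(k_iN_i)^2\le3\nu^{(j)}(i)$.

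Let $n'$ be the counts of the new trajectory, including navigation, and put $Y=n'k/M$. Then
$$\mathbb E\|Y-\nu^{(j)}\|_1\le\sqrt{3K/M}+22L^{-41}\le24L^{-41}.$$
Normalizing $Y$ at most doubles this distance, which proves the first part of (B.9). Also $\sum_in'_ik_i\ge M/2$ except with probability $48L^{-41}$. For the greedy trajectory, $\sum_in_ik_i\ge\epsilon T/B_0\ge M$.

**The policy $\bar\pi$ reproduces its trajectory.** For fixed $v\in[1/2,3/2]^S$, the product $\prod_tv(s_{t+1})/P_{i_t}v$ is a martingale of mean one. It is at least $\frac13\exp(-\sum_t\partial_{i_t}v/v(s_t))$.

W.h.p. the length of the trajectory is below a deterministic moderate bound. Apply Ville's inequality on a grid whose mesh is the inverse of that bound. The grid has at most $e^{SL}$ points, and rounding to it changes the sum by $O(1)$. Thus w.h.p.
$$-\sum_in_i\frac{\partial_iv}{v(s(i))}\le3SL\quad\text{for all }v\in[1/2,3/2]^S.\tag{B.10}$$
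For the greedy trajectory, we include (B.10) among the properties of the history on which we condition.

Let $|f|\le1$, $U(s)=\langle\nu_s^{\bar\pi},f\rangle$, $\theta=\sqrt{SL/M}$ and $v=1+\theta U$. Since $n_{sa}\propto\bar\pi(a|s)$, identity (B.8) turns (B.10) into
$$\theta\sum_in_ik_i\,\frac{f_i-U(s(i))}{v(s(i))}\le3SL .$$
We have $|1/v-1|\le2\theta$ and $|f_i-U(s(i))|\le2$. When $\sum_in_ik_i\ge M/2$, it follows that
$$\langle\mu_{j-1}-\bar\nu^{(j)},f\rangle\le4\theta+\frac{6SL}{\theta M}=10\theta\le10L^{-81/2}.$$
This holds for all $|f|\le1$ simultaneously. Adding the contribution of the exceptional events proves the second part of (B.9).

**Entropy.** Let $\mathcal H$ denote Shannon entropy. Since $\bar\nu^{(j)}$ is a conditional mean of $\nu^{(j)}$,
$$\mathbb E\,\mathrm{KL}(\nu^{(j)}\|\bar\nu^{(j)})=\mathbb E\mathcal H(\bar\nu^{(j)})-\mathbb E\mathcal H(\nu^{(j)}).$$
Two laws on rows at $\ell_1$ distance $x$ have entropies within $2x\log(2eK/x)$ of each other. This bound is increasing and concave on $(0,2]$. By (B.9), the display is at most $\mathbb E\mathcal H(\mu_{j-1})-\mathbb E\mathcal H(\mu_j)+2\zeta L$.

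For uniform $j$, telescoping bounds the expected divergence by $(\log K)/J_0+2\zeta L\le2L^{-31}$. Pinsker's inequality and (B.9) then give
$$\mathbb E\|\nu^{(j)}-\mu_{j-1}\|_1\le2L^{-31/2}+\zeta\le\eta^3 .$$

Set $\mathcal T=\{s:\|\nu_s^{\pi_j}-\mu_{j-1}\|_1\le\eta\}$. The anchor is drawn from $\mu_{j-1}$ independently of the rounding. So the expected $\mu_{j-1}$-mass outside $\mathcal T$ is at most $\eta^2$. With probability at least $1-2\eta$, that mass is at most $\eta$ and $o_j\in\mathcal T$. On this event (G2) holds.

**Acceptance.** By (6),
$$\langle\mu_0,\psi\rangle\ge\frac1{29L},\qquad\langle\mu_0,f^{c^*}\rangle\le14\langle\mu_0,\psi\rangle .$$
By (B.9), $\|\mathbb E\nu^{(j)}-\mu_0\|_1\le2J_0\zeta\le\eta$.

The Bellman equation gives $c-c^*\ge\partial(h^*-h)$, and $\mathrm{sp}(h^*-h)\le3D$ by Lemma A.1(a). So (B.7) shows that $G=\langle\nu^{(j)},f^{c^*}\rangle+\eta$ is nonnegative. We obtain
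$$\mathbb E\Psi\ge\frac1{30L},\qquad\mathbb EG\le14\,\mathbb E\Psi+16\eta\le15\,\mathbb E\Psi .$$

A trial accepts with probability $\mathbb E\Psi$. It accepts a candidate that is not good with probability at most
$$\mathbb E\big[\Psi\mathbf 1\{G>60\Psi\}\big]+4\beta+2\eta\le\tfrac14\mathbb E\Psi+4\beta+2\eta\le\tfrac12\mathbb E\Psi .$$
The trials are i.i.d. given the history. The probability that none of the $2\ell$ accepted candidates is good is therefore at most $2^{-2\ell}\le e^{-\ell}$.

W.h.p. there are at most $CL^3$ trials, each rollout takes at most $CB_0L/\epsilon$ steps, and each navigation takes at most $CdL$ steps. A trial uses $O(J_0M)$ rollouts and navigations. The total is $\widetilde O(KD/\epsilon)$. ∎

### B.6 Stopping (Lemma 8)

The cost follows from Lemma 4 and the rollout bounds just given.

**Validation.** Put $\xi=(\widehat c'-c)/w$. The fresh samples are independent of the candidates. For fixed $y\in\mathbb R^K$, $\theta\in(0,1]$ and $x>0$, with probability at least $1-2e^{-x}$,
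$$|\langle y,\xi\rangle|\le\theta\sum_i\frac{|y_i|\lambda\sigma_i^2}{w_i}+\frac x\theta\max_i\frac{|y_i|}{\lambda q_iw_i}.\tag{B.11}$$
This is the Chernoff bound from (B.4), with exponent $\theta\lambda/\max_i\{|y_i|/(q_iw_i)\}$.

First take $y=\nu_o$, $\theta=1$ and $x=\ell$. Identity (B.7) gives $\Psi=\epsilon\,\mathbb E\tau/B_0$. By Lemma A.1(b),
$$|\langle\nu_o,\xi\rangle|\le\langle\nu_o,\phi/w\rangle\le\epsilon(\mathbb E\tau+D)/B_0\le\Psi+\eta .$$
This holds for all $2\ell$ candidates except with probability $4\ell e^{-\ell}$.

Next take $x=L$, once with unit vectors and $\theta=1$, and once with $y=\nu_s-\nu_o$ and $\theta=\sqrt\eta$. By (5), w.h.p.
$$|\xi|\le1,\qquad|\langle\nu_s-\nu_o,\xi\rangle|\le2\sqrt\eta+\|\nu_s-\nu_o\|_\infty/\sqrt\eta\quad\text{for all }s.$$
Finally, Hoeffding's inequality shows that w.h.p. each $\widehat\nu_s$ is within $\eta$ of $\nu_s$ on every coordinate, on $\psi$, and on every tested $f^\gamma+\xi$.

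If $s\in\mathcal G$, then $\|\nu_s-\nu_o\|_\infty\le6\eta$, and so
$$\langle\nu_s,f^\gamma\rangle\le\langle\nu_s,f^\gamma+\xi\rangle+\Psi+\eta+8\sqrt\eta\le-2\beta+3\eta+8\sqrt\eta\le-\beta.\tag{B.12}$$

Conversely, suppose the candidate is good and $\gamma\ge c^*+63\epsilon$. By (G1), $\langle\nu_o,f^\gamma\rangle\le-3\Psi$. Every $s\in\mathcal T$ satisfies $\|\widehat\nu_s-\widehat\nu_o\|_\infty\le4\eta$ and
$$\langle\widehat\nu_s,f^\gamma+\xi\rangle+\langle\widehat\nu_o,\psi\rangle\le\langle\nu_o,f^\gamma+\xi\rangle+\Psi+6\eta\le-\Psi+7\eta\le-2\beta .$$
Thus $\mathcal T\subseteq\mathcal G$ in this case.

**Part (a).** Let $u$ solve (4), and let $i$ be the row played at $s$ by the resulting policy. Lemma A.4(a) gives two facts.

- If $u(s)<4$, then $i=(s,\pi(s))$ and $\partial_iu\le-k_i\chi_s(u(s))$.
- If $u(s)\ge1$, then $\partial_iu\le-k_i$, whichever branch is used.

Put $U(s)=\langle\nu_s,f^\gamma\rangle\in[-1,1]$ and $\Lambda=\min\{U+2u,\ 2+u\}$.

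Suppose the first expression attains this minimum at $s$. Then $u(s)\le3$, so the policy follows $\pi$ at $s$. By (B.8),
$$k_if_i^\gamma+\partial_i\Lambda\le k_if_i^\gamma+\partial_iU+2\partial_iu\le k_i\big(U(s)-2\chi_s(u(s))\big)\le0.$$
The last inequality uses $U\le1$ when $\chi=1$, and (B.12) when $\chi=-\beta/2$.

Otherwise $u(s)\ge1$, and $k_if_i^\gamma+\partial_i\Lambda\le k_i+\partial_iu\le0$.

Since $kf^\gamma=(c-\gamma)/B_0$, telescoping $\Lambda$ shows that the policy has average cost at most $\gamma$ from every state. Its gain is therefore at least $g_+-\gamma$.

**Part (b).** Let $p(s)=\nu_s\{i:s(i)\notin\mathcal T\}$. On the rows of $\pi$, identity (B.8) gives
$$\partial_ip=k_i\big(p(s)-\mathbf 1\{s\notin\mathcal T\}\big).$$
Let $y(s)\le1/2$ be the expected sum of $k$ along navigation from $s$ to $o$. Put
$$v=\min\{8p,\ 5+2y\}\in[0,6]^S .$$
Lemma A.4(b), with $V=6$ and parameter $\lambda_0$, gives $v\le\widetilde v\le v+1/2$ and
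$$F_i(\widetilde v)-\widetilde v(s(i))\le\partial_iv+0.08(\partial_iv)_++\iota .$$
Recall that $\iota\le\beta k_i/8$ for all $i$. We verify $\Phi(\widetilde v)(s)\le\widetilde v(s)-\iota$ in three cases.

1. *$s\in\mathcal T$.* Here $v(s)=8p(s)\le16\eta$, so $\widetilde v(s)<1$ and $\chi=-\beta/2$. On the row of $\pi$, $\partial_iv\le16\eta k_i$. The first branch of (4) is at most $\widetilde v(s)-\beta k_i/2+18\eta k_i+\iota\le\widetilde v(s)-\iota$.
2. *$s\notin\mathcal T$ and $v(s)=8p(s)$.* Then $8p(s)\le6$, so $\partial_iv\le-2k_i$ on the row of $\pi$. The first branch is at most $\widetilde v(s)-k_i+\iota\le\widetilde v(s)-\iota$.
3. *$s\notin\mathcal T$ and $v(s)=5+2y(s)$.* Then $s\ne o$, and the navigation row has $\partial_iv\le-2k_i$. Since $\widetilde v(s)\ge5$, the second branch is at most $\widetilde v(s)-\iota$.

By Lemma A.4(c), the system is solved. ∎

## Appendix C. Proof of the Lower Bound

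**Construction.** Put $m=\lfloor S/3\rfloor\ge64$, $p=\epsilon/(H\log m)$ and $\rho=18\epsilon p$. Take a balanced binary tree with leaves $x_1,\dots,x_m$. At internal nodes, rewards are zero and actions select a child deterministically. Attach to each leaf a state $y_j$, where every action has reward zero and moves to $x_j$ with probability $1/H$. Throughout, unspecified probability mass stays at the current state.

The unknown parameter is $\vartheta\in\{1,2\}^m$. At $x_j$, actions $1$ and $2$ have reward one.

- Action $\vartheta_j$ *jumps* to a uniformly random leaf with probability $\rho$. Given no jump, it moves to $y_j$ with probability $(1-8\epsilon)/H$.
- Action $3-\vartheta_j$ moves to $y_j$ with probability $1/H$.
- Every other action *exits*: it has reward zero and moves to the root with probability $p$.

There are $3m-1\le S$ states, and the diameter is at most $3H+1/p\le\overline D$.

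Let $a=(1-\rho)(1-8\epsilon)\in[1-9\epsilon,1-8\epsilon]$. The Bellman equation is solved by $g^*=1/(1+a)>1/2+2\epsilon$, with $h^*(x_j)=0$, $h^*(y_j)=-g^*H$, and $h^*$ at an internal node equal to $-g^*$ times its distance to the nearest leaf below it. Hence $B_*\le H$.

**What a correct policy must do.** A policy that plays $3-\vartheta_j$ at some $x_j$ has gain $1/2$ from that state.

Suppose instead that it never does so, but exits at $m/2$ or more leaves. In any stationary distribution, let $X$ be the mass on the leaves where it does not exit. This mass equals the gain. The states $y_j$ carry mass $aX$. Balance at the exiting leaves shows that they carry mass at least $\rho X/(2p)=9\epsilon X$. Thus $X(1+a+9\epsilon)\le1$, and $X\le1/2$.

An $\epsilon$-optimal policy must therefore choose from $\{1,2\}$ at more than $m/2$ leaves, and every such choice must be correct.

**Information.** Draw $\vartheta$ uniformly, and tell the learner whenever a jump occurs. Suppose it has budget $T\le c_1mH\log m/\epsilon^2$, and truncate it after $T$ queries. Given the transcript, the coordinates $\vartheta_j$ are independent, because the likelihood factors over gadgets. Let $\Lambda_j$ be their posterior log-odds.

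Put $n=\lfloor100T/m\rfloor$. At most $m/100$ gadgets receive more than $n$ queries. For any fixed gadget, the first $n$ entries of its two candidate streams contain a jump with probability at most $\rho n\le1800c_1$.

With at most $n$ queries and no jump, $\Lambda_j$ is a sum of two random walks, one for each stream, plus a term of size at most $2\rho n$. The steps are log-likelihood ratios between Bernoulli laws with parameters $1/H$ and $(1-8\epsilon)/H$. Their means and variances are $O(\epsilon^2/H)$, and $n\epsilon^2/H\le100c_1\log m$. For small $c_1$, Kolmogorov's maximal inequality shows that, with probability at least $0.99$, there is no jump and $|\Lambda_j|\le\frac12\log m$ for all such prefixes.

The expected number of gadgets ending with $|\Lambda_j|>\frac12\log m$ is therefore at most $m/50$. With probability at least $0.92$, there are at most $m/4$ of them. On that event, a correct policy must commit in at least $m/4$ other gadgets. Each commitment is wrong with posterior probability at least $1/(2\sqrt m)$, independently. The success probability is at most
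$$0.08+e^{-\sqrt m/8}<\tfrac12 .$$
This contradicts $\delta\le1/2$ and proves Theorem 9. ∎
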